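# Differential privacy from typical-case indistinguishability in polynomial time

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Zhilyaev's notes on mix-net protocols [1] establish privacy in two steps. They first bound the privacy loss ratio, with high probability, on one convenient database. They then argue that no other database is much worse. For many statistical algorithms the second step is false: a regression with added noise has small privacy loss on ordinary data and unbounded loss on contrived data. We ask whether this step can be replaced by an efficient computation.

General repairs exist. They include propose-test-release [2], smooth sensitivity [3], the extension theorem [4] and deletion-based tests [5, 6]. For an arbitrary algorithm they examine superpolynomially many databases. Sample-and-aggregate [3, 7] is efficient, but it scales its noise to the sampling error rather than to the influence of one record. Efficient repairs at the smaller scale have been designed one problem at a time, for example for the mean with unknown covariance [8, 9, 10] and for least squares [11].

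We give one polynomial-time repair for every algorithm whose likelihood can be evaluated. To our knowledge it is the first. The results are as follows.

- We measure an algorithm $A$ on $n$ records by its **swap failure rate** $\gamma$. This is the probability, on random data, that resampling one record changes the likelihood of the outcome by more than a factor $\rho$.

- We construct a procedure $W$ that is $(\epsilon,\delta)$-differentially private on **all** databases, whatever $A$ is (Theorem 4.1). Given an error parameter $\beta$ and $L=\ln\frac1{\beta\delta}$, it takes
$$N=n\left\lceil 16\rho L^2/\epsilon\right\rceil$$
records. For every data distribution $D$, which $W$ need not know,
$$\mathrm{TV}\big(W(D^N),A(D^n)\big)\le\beta+4\rho L^2n\gamma .$$
When the right side is at most $2\beta$, the procedure evaluates the likelihood $O(\rho L^2n)$ times on average. None of these bounds depends on the dimension of the records or of the outcome.

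- It follows that any vector-valued statistic can be released privately, in polynomial time, with noise proportional to its *typical* sensitivity. Two known reductions also become efficient for algorithms with computable likelihoods: amplification of $\delta$ [12], and conversion from item-level to user-level privacy [5].

- We obtain polynomial-time private logistic regression in $d$ dimensions from $\tilde O(d)$ records. It needs no bound on the scale or condition number of the feature covariance (Theorem 5.1).

- Finally, we show that a sampler for $A$ cannot replace the likelihood, and that some multiplicative overhead in records is unavoidable.

The procedure is run by a trusted curator, not by a mix-net. Its overhead is quadratic in $\ln\frac1\delta$, while our lower bound is linear. We do not close this gap.

## 2 Point-wise indistinguishability on typical data

Records lie in a space $\mathcal X$, and two databases are **neighbors** if they differ in one record.

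**Definition.** An algorithm $W$ is $(\epsilon,\delta)$-**differentially private** if, for all neighbors $x,x'$ and all events $S$,
$$\mathsf P[W(x)\in S]\le e^\epsilon\,\mathsf P[W(x')\in S]+\delta .$$

Let $A$ be a randomized algorithm from $\mathcal X^n$ to $\mathcal Y$. We assume that $A(u)$ has a jointly measurable density $p(y|u)$ with respect to a fixed $\sigma$-finite measure, and we call $p$ the **likelihood**. We access $A$ only by sampling $A(u)$ and evaluating $p$. Running times assume exact real arithmetic and exact sampling from standard distributions.

**Definition.** Draw $u\sim D^n$, and obtain $u'$ by redrawing one uniformly chosen record from $D$. Draw $y\sim A(u)$. For $\rho\ge1$, the **swap failure rate** of $A$ is
$$\gamma_\rho(D)=\mathsf P\left[\frac{p(y|u)}{p(y|u')}\notin[1/\rho,\rho]\right].\tag{2.1}$$

This is point-wise indistinguishability with the probability taken over the databases as well as the outcome. It is a point-wise form of random differential privacy [13], and it says nothing about databases that are unlikely under $D$.

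Proposition 2.3 of [1] states that differential privacy and point-wise indistinguishability coincide on finite outcome spaces. This fails if the parameters are kept the same. Report one bit truthfully with probability $a$, where $a-e^\epsilon(1-a)=\delta>0$. The report is $(\epsilon,\delta)$-differentially private, yet its loss ratio exceeds $e^\epsilon$ with probability $a>1/2$.

The implication does hold with a larger threshold [14]. We need an averaged version. Put
$$h(u,u')=\sup_S\big(\mathsf P[A(u)\in S]-e\,\mathsf P[A(u')\in S]\big).$$

**Proposition 2.1.** *For $u,u'$ as in (2.1), $\gamma_{2e}(D)\le3\,\mathbb E\,h(u,u')$.*

*Proof.* Fix $u,u'$, and let $P,P'$ be the two outcome laws. On $S=\{p(\cdot|u)>2e\,p(\cdot|u')\}$ we have $eP'(S)\le P(S)/2$, so $P(S)\le2h(u,u')$. Define $S'$ with the roles exchanged. Then $P(S')\le P'(S')/(2e)\le h(u',u)$. Add the two bounds and use the exchangeability of $(u,u')$. □

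Thus differential privacy implies a small swap failure rate. The next two sections give an efficient converse.

## 3 Swap-and-test procedure setup

Fix $\rho\ge1$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. Set
$$L=\ln\frac1{\beta\delta},\qquad\eta=\frac1{4\rho},\qquad T=\lceil4\rho L\rceil,\qquad K=\left\lceil\frac{16\rho L^2}\epsilon\right\rceil .$$
Since $L\ge1$, we have $T\le5\rho L$ and $T+1\le6\rho L$. Therefore
$$\eta T\ge L,\qquad m:=\eta\,\frac{T(T+1)}2\le4\rho L^2,\qquad\frac{4\rho L^2}K\le\frac\epsilon4 .\tag{3.1}$$

Arrange a database $x$ of $N=nK$ records in $n$ rows and $K$ columns. A **selection** $I\in[K]^n$ picks one record from each row, giving $x_I\in\mathcal X^n$. For a fixed outcome $y$, the **weight** of a selection is
$$w(I)=p(y|x_I).$$

A **step in row $i$** from $I$ proposes a uniformly random column $k\in[K]$. Let $J$ be $I$ with its $i$-th entry replaced by $k$.

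- The step **fails** unless both weights are positive and $w(J)/w(I)\in[1/\rho,\rho]$.
- If it does not fail, it moves to $J$ with probability $\min(1,w(J)/w(I))$, and otherwise stays at $I$.

A **sweep** makes one step in each of the rows $1,\dots,n$, in order. A **walk of length $t$** consists of $t$ sweeps. It fails, and stops, as soon as one of its steps fails.

One **trial** does the following.

1. Draw $I$ uniformly, and draw $y\sim A(x_I)$.
2. For each $t=1,\dots,T$, run an independent $\mathrm{Poisson}(\eta)$ number of independent walks of length $t$, all starting from $I$.
3. Accept $y$ if no walk fails.

The procedure $W$ repeats trials and outputs the first accepted outcome. Before each trial it halts with output $\perp$ with probability $\beta/(1+\beta)$. The selections, the walks and the number of trials are not released.

Several ingredients have precedents. Bindschaedler, Shokri and Gunter [15] release a synthetic record only if enough other records could have generated it with similar likelihood. This corresponds to the case $n=1$. Besag and Clifford [16] build exact tests from Markov chains started in stationarity, with no mixing assumption. Random halting is used by Liu and Talwar [17].

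The difficulty for $n>1$ is that passing a test at $I$ can itself depend on a record of $I$. The nearby selections that would explain $y$ without that record may not pass. The Poisson family of walks is chosen to prevent this.

## 4 Privacy and accuracy of the procedure

### 4.1 Properties of the acceptance probability

Fix $x$ and $y$. Let $f_t(I)$ be the probability that a walk of length $t$ from $I$ fails. By Poisson thinning, the number of failed walks in a trial is Poisson. The trial therefore accepts with probability
$$G(I)=e^{-\eta\Phi(I)},\qquad\Phi(I)=\sum_{t=1}^Tf_t(I).\tag{4.1}$$

Let $P_i(I,J)$ be the probability that a step in row $i$ from $I$ does not fail and ends at $J$. Then $P=P_1\cdots P_n$ describes a sweep. All these matrices have nonnegative entries and row sums at most 1.

For $J\ne I$, the quantity $w(I)P_i(I,J)$ equals $\min(w(I),w(J))/K$ if $I$ and $J$ differ only in row $i$ and pass the ratio test. Otherwise it is zero. In both cases it is symmetric in $I$ and $J$. Hence
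$$\langle\phi,P_i\psi\rangle=\langle P_i\phi,\psi\rangle,\qquad\text{where }\langle\phi,\psi\rangle=\sum_Iw(I)\phi(I)\psi(I).\tag{4.2}$$

The first lemma says that a selection can be likely to pass only if the selections one sweep away are likely to pass on average.

**Lemma 4.1.** *For every selection $I$,*
$$e^{-\eta}G(I)\le(PG)(I)+e^{-L}.$$

*Proof.* Let $J$ be the state after one sweep from $I$, with $J=\dagger$ if the sweep fails. Put $f_t(\dagger)=1$, so that $\Phi(\dagger)=T$. The Markov property gives $\mathbb Ef_t(J)=f_{t+1}(I)$. Therefore
$$\mathbb E\,\Phi(J)=\Phi(I)+f_{T+1}(I)-f_1(I)\le\Phi(I)+1 .$$
By Jensen's inequality,
$$e^{-\eta}G(I)\le e^{-\eta\,\mathbb E\Phi(J)}\le\mathbb E\,e^{-\eta\Phi(J)}\le(PG)(I)+e^{-\eta T}.$$
Finally, $\eta T\ge L$. □

### 4.2 Bounding the privacy loss of one trial

Let $x'$ differ from $x$ only in row $i^*$ and column $k^*$. Let
$$Z=\{I:I_{i^*}=k^*\}$$
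be the selections that use this record. Write $w'$, $f_t'$ and $G'$ for the quantities computed from $x'$ and the same $y$. Outside $Z$ we have $w=w'$. We treat the selections outside $Z$ first.

**Lemma 4.2.** *If $I\notin Z$, then $G(I)\le e^{m/K}G'(I)$.*

*Proof.* Run a walk from $I$ on both databases with the same coins. Until column $k^*$ is proposed in row $i^*$, every visited or proposed selection lies outside $Z$, so the two runs agree. Such a proposal occurs within $t$ sweeps with probability at most $t/K$. Thus $|f_t(I)-f'_t(I)|\le t/K$. Sum over $t$ and use (4.1). □

Inside $Z$ the two databases cannot be compared. We show instead that these selections carry little of the accepted weight, however large their share of the original weight is.

**Lemma 4.3.** *With $w(Z)=\sum_{I\in Z}w(I)$,*
$$\langle1_Z,G\rangle\le\frac{4\rho}K\langle1_{Z^c},G\rangle+4\rho\,e^{-L}w(Z).\tag{4.3}$$

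*Proof.* Consider a step in row $i^*$. From outside $Z$, it enters $Z$ with probability at most $1/K$. From inside $Z$, it proposes another column with probability $1-1/K\ge1/2$. It then either fails or moves with probability at least $1/\rho$. Since $1/(2\rho)=2\eta$,
$$P_{i^*}1_Z\le\psi:=(1-2\eta)1_Z+\tfrac1K1_{Z^c}.$$

A step in any other row does not change the entry in row $i^*$. So $P_i1_Z\le1_Z$ and $P_i\psi\le\psi$ for $i\ne i^*$. It follows that $P_n\cdots P_11_Z\le\psi$, and (4.2) gives
$$\langle1_Z,PG\rangle=\langle P_n\cdots P_11_Z,G\rangle\le\langle\psi,G\rangle .$$
Now multiply the inequality of Lemma 4.1 by $w(I)$ and sum over $I\in Z$:
$$e^{-\eta}\langle1_Z,G\rangle\le(1-2\eta)\langle1_Z,G\rangle+\tfrac1K\langle1_{Z^c},G\rangle+e^{-L}w(Z).$$
Since $e^{-\eta}-(1-2\eta)\ge\eta=1/(4\rho)$, this yields (4.3). □

Let $q_x(S)$ be the probability that one trial on $x$ accepts an outcome in $S$. The measure $q_x$ has density $K^{-n}\langle1,G\rangle$ at $y$.

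**Proposition 4.1.** *For all neighbors $x,x'$ and all events $S\subset\mathcal Y$,*
$$q_x(S)\le e^{\epsilon/2}q_{x'}(S)+\tfrac14e^{-L}.\tag{4.4}$$

*Proof.* Apply Lemma 4.3, and then Lemma 4.2. For every $y$,
$$\begin{aligned}\sum_Iw(I)G(I)&\le\Big(1+\frac{4\rho}K\Big)\sum_{I\notin Z}w(I)G(I)+4\rho e^{-L}w(Z)\\&\le e^{(4\rho+m)/K}\sum_Iw'(I)G'(I)+4\rho e^{-L}w(Z).\end{aligned}$$
Multiply by $K^{-n}$ and integrate over $S$. Each $w(I)$ is a probability density in $y$, and $|Z|=K^{n-1}$. The last term therefore contributes at most $4\rho e^{-L}/K$. By (3.1), $4\rho/K\le\epsilon/4$ and $m/K\le\epsilon/4$. □

### 4.3 Accuracy of one trial

Let $\gamma_i(x)$ be the probability that a single step in row $i$ fails, when $I$ is uniform and $y\sim A(x_I)$. Let $\gamma(x)$ be the average of $\gamma_i(x)$ over the rows. Write $|q_x|=q_x(\mathcal Y)$.

**Proposition 4.2.** *For every database $x$, $\;1-|q_x|\le mn\,\gamma(x)$.*

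*Proof.* At the start of a walk, the pair $(I,y)$ has density $K^{-n}w(I)$. By the symmetry behind (4.2),
$$\sum_Iw(I)P_i(I,J)=w(J)\sum_IP_i(J,I)\le w(J).$$
So at every later time, the density of the current pair on the event of no failure is at most $K^{-n}w$. The probability that the walk fails at a given step in row $i$ is then at most $\gamma_i(x)$.

A walk of length $t$ thus fails with probability at most $tn\gamma(x)$. The expected number of failed walks in a trial is at most $\eta\sum_{t\le T}tn\gamma(x)=mn\gamma(x)$. □

Neither proposition requires the walk to mix.

### 4.4 The main result

**Theorem 4.1.** *Let $A$ be any algorithm on $n$ records with likelihood $p$. The procedure $W$, on $N=n\lceil16\rho L^2/\epsilon\rceil$ records, has the following properties.*

1. *It is $(\epsilon,\delta)$-differentially private.*
2. *For every distribution $D$,*
$$\mathrm{TV}\big(W(D^N),A(D^n)\big)\le\beta+4\rho L^2n\,\gamma_\rho(D).\tag{4.5}$$
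3. *Each trial samples $A$ once and evaluates $p$ at most $1+4\rho L^2n$ times in expectation. The expected number of trials is at most $1/\beta$ on every database. It is at most 4 on $D^N$ if $4\rho L^2n\gamma_\rho(D)\le\beta$.*

*Proof.* Extend $q_x$ to a measure $\bar q_x$ by giving $\perp$ mass $\beta$. Its total mass is $M_x=\beta+|q_x|$. Summing a geometric series shows that $W(x)$ has law $\bar q_x/M_x$, and that the expected number of trials is $1/M_x$.

*Privacy.* Put $\delta_1=e^{-L}/4=\beta\delta/4$. Inequality (4.4) also holds for $\bar q$. Applied to the whole space, with $x$ and $x'$ exchanged, it gives $M_{x'}\le e^{\epsilon/2}M_x+\delta_1$. Hence
$$\bar q_x(S)\le e^{\epsilon/2}M_{x'}\,\mathsf P[W(x')\in S]+\delta_1\le e^\epsilon M_x\,\mathsf P[W(x')\in S]+3\delta_1 .$$
Divide by $M_x\ge\beta$.

*Accuracy.* The laws of $W(x)$ and of $A(x_I)$, with $I$ uniform, both dominate $q_x/(1+\beta)$. By Proposition 4.2,
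$$\mathrm{TV}\big(W(x),A(x_I)\big)\le1-\frac{|q_x|}{1+\beta}\le\beta+mn\,\gamma(x).\tag{4.6}$$
Let $x\sim D^N$. Then $x_I\sim D^n$, and a proposal either keeps the current record or substitutes an independent one. Thus $\mathbb E\gamma(x)\le\gamma_\rho(D)$. Averaging (4.6) gives (4.5).

*Cost.* A trial makes at most $mn$ steps in expectation, and each step needs one new weight. Also $1/M_x\le1/\beta$. Under the last hypothesis, Markov's inequality gives $\mathsf P[|q_x|<1/2]\le2\beta$. So $\mathbb E[1/M_x]\le2+2\beta/\beta=4$. □

Bound (4.6) holds for each fixed database, so it can be used without any model for the data.

### 4.5 Approximate likelihoods

Suppose the walks use a deterministic approximation $\hat p$ with $p\le\hat p\le\lambda p$, where $\lambda\le\min(\rho,L^2)$. Lemmas 4.1–4.3 hold for the approximate weights, because their proofs do not use normalization. So (4.3) holds for the true weights with $4\rho$ replaced by $4\rho\lambda$. Since $4\rho\lambda/K\le\epsilon/4$, the privacy guarantee is unchanged.

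In Proposition 4.2 the density of the current pair stays below $K^{-n}\hat p\le\lambda K^{-n}p$. Hence (4.5) holds with $\gamma_\rho$ replaced by $\lambda\gamma_{\rho/\lambda}$.

## 5 Applications

### 5.1 Noise scaled to typical sensitivity

**Corollary 5.1.** *Let $f:\mathcal X^n\to\mathbb R^d$ be any measurable function, and let $\Delta>0$. Put $\sigma=3\Delta\sqrt{\ln(16nL^2/\beta)}$. There is an $(\epsilon,\delta)$-differentially private algorithm on $O(nL^2/\epsilon)$ records that evaluates $f$ at most $O(nL^2/\beta)$ times in expectation and has the following property. If, for $u,u'$ as in (2.1),*
$$\mathsf P\big[\,\|f(u)-f(u')\|_2>\Delta\,\big]\le\frac\beta{8nL^2},$$
*then its output is within total variation $3\beta$ of $f(u)+\mathcal N(0,\sigma^2\mathrm{Id})$.*

*Proof.* Take $A(u)=f(u)+\mathcal N(0,\sigma^2\mathrm{Id})$ and $\rho=2$. Let $t=\ln(16nL^2/\beta)$. The logarithm of the loss ratio is distributed as $\tau^2/2+\tau g$, where $\tau=\|f(u)-f(u')\|/\sigma$ and $g$ is standard normal.

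If $\tau\le1/(3\sqrt t)$ and $|g|\le\sqrt{2t}$, its absolute value is less than $\ln2$. Therefore $\gamma_2\le\beta/(8nL^2)+2e^{-t}=\beta/(4nL^2)$. Apply Theorem 4.1. □

Rubinstein and Aldà [18] also calibrate noise to typical sensitivity, but they obtain only random differential privacy. Here a wrong choice of $\Delta$ costs accuracy and never costs privacy. Sample-and-aggregate calibrates to the distance between values of $f$ on independent samples, which can be $\sqrt n\,\Delta$. The black-box methods of [6, 19] treat real-valued statistics.

### 5.2 Efficient reductions between privacy guarantees

**Corollary 5.2.** *Suppose $\mathbb E\,h(u,u')\le\beta/(70nL^2)$. Then $W$, with $\rho=2e$, is $(\epsilon,\delta)$-differentially private, uses $O(nL^2/\epsilon)$ records, and is within total variation $2\beta$ of $A(D^n)$. It makes $O(nL^2)$ likelihood evaluations in expectation on $D^N$.*

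*Proof.* Combine Proposition 2.1 with Theorem 4.1, and note that $24e<70$. □

The hypothesis holds for every $D$ if $A$ is $(1,\beta/(70nL^2))$-differentially private. For example, a $(1,n^{-4})$ guarantee becomes an $(\epsilon,e^{-n})$ guarantee for large $n$, in polynomial time whenever $A$ and $p$ run in polynomial time. The amplification theorem of Bun et al. [12] roughly squares the number of records and uses correlated sampling, which is not efficient in general.

Next let a record be one user's collection of $r$ examples, with all examples independent and identically distributed.

**Corollary 5.3.** *There is an absolute constant $c>0$ with the following property. Let $A$ take $nr$ examples and have finite range. Suppose it is $(\epsilon_0,\delta_0)$-differentially private for a change of one example, where*
$$\delta_0=\frac{c\beta}{nrL^2},\qquad\epsilon_0=\frac c{\sqrt{r\ln(1/\delta_0)}} .$$
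*Then the conclusion of Corollary 5.2 holds with users as records.*

*Proof.* We use [5, Lemma 14]. It concerns a finite-range $(\epsilon_0,\delta_0)$-private algorithm $B$ on $r$ examples, where $\epsilon_0$, $\delta_0$ and $\epsilon_0\sqrt{r\ln(1/\delta_0)}$ are sufficiently small. For independent samples $z,z'$ and some $\epsilon'=O(\epsilon_0\sqrt{r\ln(1/\delta_0)})$, it states that
$$\mathbb E\sup_S\big(\mathsf P[B(z)\in S]-e^{\epsilon'}\mathsf P[B(z')\in S]\big)=O(r\delta_0).$$
Apply it to the resampled user, with the other users fixed. For small $c$ we have $\epsilon'\le1$, and the hypothesis of Corollary 5.2 follows. □

If $A$ needs order $1/\epsilon_0$ examples, the number of users falls like $1/\sqrt r$, up to logarithms. This saving is due to Ghazi et al. [5], whose transformation is computationally inefficient.

### 5.3 Logistic regression with unknown covariance

A record is now a pair $(a,b)\in\mathbb R^d\times\{\pm1\}$. Let $\Sigma=\mathbb E\,aa^\top$ be invertible and otherwise arbitrary. Write $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$ and $\ell(z)=\ln(1+e^{-z})$. For accuracy we make two assumptions.

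- The whitened features are sub-Gaussian: $\mathbb E\exp(\langle\Sigma^{-1/2}a,v\rangle^2/\kappa^2)\le2$ for every unit vector $v$.
- The risk $\mathbb E\,\ell(b\langle a,\theta\rangle)$ has a minimizer $\theta^*$ with $\|\theta^*\|_\Sigma\le R$.

In this subsection $c$ and $C$ denote positive constants that depend only on $\kappa$ and $R$. They may change from line to line.

**Theorem 5.1.** *For $\alpha\in(0,1)$ there is an $(\epsilon,\delta)$-differentially private algorithm that runs in expected polynomial time and uses*
$$N=\frac{d}{\alpha^2\epsilon}\cdot\mathrm{polylog}\Big(\frac d{\alpha\beta\delta}\Big)$$
*records. Under the assumptions above, it returns $\theta$ with $\|\theta-\theta^*\|_\Sigma\le\alpha$ with probability at least $1-3\beta$. The algorithm and the hidden constants depend on $\kappa$ and $R$, but not on $\Sigma$.*

*Proof.* Choose $t=O(\ln\frac{dL}{\alpha\beta})$ so that, with $s=d+t$,
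$$n=\lceil Cs(t+\alpha^{-2})\rceil,\qquad t\ge\ln(Cn^2L^2/\beta).\tag{5.1}$$

*The algorithm $A$.* On $n$ records, put
$$F(\theta)=\sum_j\ell(b_j\langle a_j,\theta\rangle),\qquad M=\sum_ja_ja_j^\top .$$
Starting from 0, perform $\lceil C\ln n\rceil$ iterations $\theta\leftarrow\theta-M^{-1}\nabla F(\theta)$. Call the result $\hat\theta$, and let $H=\nabla^2F(\hat\theta)$. Output a draw from $\mathcal N(\hat\theta,H^{-1})$. If $M$ is singular, output a standard Gaussian instead.

Both sampling and likelihood evaluation take polynomial time. We apply Theorem 4.1 with $\rho=2$, which settles privacy and running time.

When $M$ is invertible, $A$ commutes with linear changes of coordinates, and these preserve likelihood ratios. We may therefore assume $\Sigma=\mathrm{Id}$.

*A good event.* Except with probability $Cne^{-t}$, the following hold for both $u$ and $u'$:

- (a) $\|a_j\|^2\le Cs$ for all $j$;
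- (b) $\frac n2\mathrm{Id}\preceq M\preceq2n\,\mathrm{Id}$;
- (c) $\|\nabla F(\theta^*)\|\le C\sqrt{ns}$;
- (d) $\nabla^2F(\theta)\succeq cn\,\mathrm{Id}$ whenever $\|\theta\|\le3(R+1)$.

The first three are standard sub-Gaussian bounds [20]. For (c), the summands are centered because $\theta^*$ minimizes the risk, and they are sub-Gaussian because $|\ell'|\le1$.

For (d), the Paley–Zygmund inequality gives a constant $c_0>0$ with $\mathsf P[|\langle a,v\rangle|\ge1/2]\ge3c_0$ for all unit $v$. Chebyshev's inequality gives $C_0$ with $\mathsf P[|\langle a,\theta\rangle|>C_0]\le c_0$ for all $\theta$ in the ball. The sets
$$\{a:|\langle a,v\rangle|\ge1/2,\ |\langle a,\theta\rangle|\le C_0\}$$
thus have probability at least $2c_0$, and they form a class of VC dimension $O(d)$. By uniform convergence, each contains at least $c_0n$ of the records. Hence $v^\top\nabla^2F(\theta)v\ge c_0n\,\ell''(C_0)/4$.

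*Accuracy of $A$.* Work on the good event. By (c), (d) and convexity, $F$ has a minimizer $\theta^\circ$ with
$$\|\theta^\circ-\theta^*\|\le C\sqrt{s/n}\le\alpha/3 .$$

One iteration multiplies $\theta-\theta^\circ$ by $\mathrm{Id}-M^{-1}\bar H$, where $\bar H$ is the average Hessian on the segment from $\theta^\circ$ to $\theta$. Since $0\preceq\bar H\preceq M$, the $M$-norm of $\theta-\theta^\circ$ does not increase. By (b), the iterates stay within $2\|\theta^\circ\|$ of $\theta^\circ$, and hence inside the ball of (d). There $\bar H\succeq cM$, so the iteration contracts geometrically and $\|\hat\theta-\theta^\circ\|\le1/n$.

Also $cn\,\mathrm{Id}\preceq H\preceq2n\,\mathrm{Id}$. Except with probability $e^{-t}$, the added noise has norm at most $C\sqrt{s/n}\le\alpha/3$. The output of $A$ is then within $\alpha$ of $\theta^*$.

*The swap failure rate.* Let primes denote quantities computed from $u'$. By (a), the gradients of $F$ and $F'$ differ by at most $C\sqrt s$ at every point. By (d), the two minimizers differ by at most $C\sqrt s/n$, and so do $\hat\theta$ and $\hat\theta'$. Therefore
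$$\|H^{1/2}(\hat\theta-\hat\theta')\|^2\le Cs/n.\tag{5.2}$$

In $H'-H$, the removed record and the added record contribute Frobenius norm at most $Cs$. The common records contribute $\sum_j\xi_ja_ja_j^\top$, where $|\xi_j|\le|\langle a_j,\hat\theta-\hat\theta'\rangle|$ because $|\ell'''|\le1$. By (b), $\sum_j\xi_j^2\le Cs/n$. Using $\xi_j\xi_k\le(\xi_j^2+\xi_k^2)/2$, and then (a) and (b),
$$\Big\|\sum_j\xi_ja_ja_j^\top\Big\|_F^2=\sum_{j,k}\xi_j\xi_k\langle a_j,a_k\rangle^2\le\sum_j\xi_j^2\,a_j^\top Ma_j\le Cs^2 .$$
It follows that
$$\|H^{-1/2}(H'-H)H^{-1/2}\|_F\le Cs/n.\tag{5.3}$$

If the constant in (5.1) is large enough, (5.2) and (5.3) meet the hypotheses of Lemma 6.1 below. Hence $\gamma_2\le Cne^{-t}$, and (5.1) gives $8L^2n\gamma_2\le\beta$. By (4.5), $W$ is within total variation $2\beta$ of $A$. Since $A$ errs with probability at most $\beta$, the theorem follows. □

The earlier polynomial-time methods for this problem that we know of either depend on the conditioning of $\Sigma$ or use at least order $d^{3/2}$ records, as private preconditioning does. Near-linear bounds were known for the mean [9, 10] and for least squares [11]. Those algorithms use purpose-built stable filters, and they depend better on $\alpha$ and $\epsilon$ than the general procedure does.

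## 6 Appendix A: The privacy loss ratio of two Gaussians

**Lemma 6.1.** *There is an absolute constant $c>0$ with the following property. Let $p,p'$ be the densities of $\mathcal N(\mu,H^{-1})$ and $\mathcal N(\mu',H'^{-1})$. Put*
$$v=H^{1/2}(\mu-\mu'),\qquad E=H^{-1/2}(H'-H)H^{-1/2}.$$
*Let $t\ge1$, and suppose $\|v\|^2\le c/t$ and $\|E\|_F\le c/t$. Then, for $y\sim p$, the ratio $p(y)/p'(y)$ lies in $[1/2,2]$ except with probability $4e^{-t}$.*

*Proof.* Write $y=\mu+H^{-1/2}g$ with $g$ standard normal. Then
$$2\ln\frac{p(y)}{p'(y)}=\big(g^\top Eg-\mathrm{tr}\,E\big)+\big(\mathrm{tr}\,E-\ln\det(\mathrm{Id}+E)\big)+2v^\top(\mathrm{Id}+E)g+v^\top(\mathrm{Id}+E)v .$$
We bound the four terms in absolute value.

- The first is $O(t\|E\|_F)$ except with probability $2e^{-t}$, by the Hanson–Wright inequality [20].
- The second is at most $\|E\|_F^2$, because $0\le z-\ln(1+z)\le z^2$ for $|z|\le1/2$.
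- The third is at most $4\|v\|\sqrt{2t}$ except with probability $2e^{-t}$.
- The fourth is at most $2\|v\|^2$.

The total is $O(\sqrt c)$, which is below $2\ln2$ for small $c$. □

## 7 Appendix B: Limits of general procedures

### 7.1 A sampler is not enough

With only a sampler, the number of records must grow like $1/\delta$, unless the procedure uses exponentially many records or samples.

**Proposition 7.1.** *Let $n=1$, let $\epsilon\le1$, and let records be strings of $5b$ bits. Suppose a procedure $V$ takes $N$ records and accesses $A$ only through at most $Q$ independent samples, on inputs of its choice. Suppose $V$ is $(\epsilon,\delta)$-differentially private for every $A$, and is within total variation $1/2$ of $A(D)$ whenever $\gamma_1(D)\le\gamma$. Then*
$$N\delta\ge\gamma/2-O\big((N+Q)^2/2^b\big).$$

*Proof.* Let $B=2^b$ and $\zeta=(N+Q)^2/B$. Draw a table of independent uniform $5b$-bit strings. It consists of keys $u_j$ for $1\le j\le B$, and tokens $v_{j,k}$ for $0\le j\le B$ and $1\le k\le B$. The entries are distinct except with probability $O(1/B)$. We count any coincidence in the error term.

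On the key $u_j$, the algorithm $A$ draws $k$ uniformly. It returns $v_{j,k}$ with probability $\gamma$, and we call such an answer **marked**. Otherwise it returns $v_{0,k}$. On a string that is not a key it returns a fixed symbol $*$. Let $D$ be uniform on the keys. An unmarked answer has loss ratio 1, so $\gamma_1(D)\le\gamma$. Hence $V$ outputs a token with probability at least $1/2$.

Compare this with an ideal experiment. In it, the records and the answers to queries on records are independent uniform strings, and all other queries return $*$. Each answer to a query on a record carries an independent hidden mark with probability $\gamma$.

Reveal the table only as it is used. The two experiments can then be coupled to agree unless one of the following occurs:

- two table entries coincide;
- two records use the same key;
- two answers use the same index $k$;
- a query or the output of $V$ equals an unrevealed entry.

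These events have total probability $O(\zeta)$.

In the ideal experiment, $V$ therefore outputs one of the strings it received as an answer with probability at least $1/2-O(\zeta)$. Its choice is independent of the marks. So in the real experiment, with probability at least $\gamma/2-O(\zeta)$, it outputs some $v_{j,k}$ such that $u_j$ is one of its records.

Now fix a table with distinct entries, and fix one position in the database. Compare with the run in which the record at that position is redrawn. By privacy, the output is a marked token of the original record with probability at most $e^\epsilon/B+\delta$. Sum over the $N$ positions. □

### 7.2 The overhead in records

The following standard packing argument shows that $N/n$ must grow with $\ln(1/\delta)/\epsilon$.

**Proposition 7.2.** *Let $\gamma\le1/6$ and $\tau=\ln(1/\gamma)/(n-1)\le1$. Let $A$ return the largest of $n$ nonnegative integers. Suppose $V$ is $(\epsilon,\delta)$-differentially private on $N$ records, and is within total variation $1/6$ of $A(D^n)$ whenever $\gamma_1(D)\le\gamma$. Then*
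$$N\ge\frac{(n-1)\ln(1+\epsilon/(2\delta))}{6\epsilon\ln(1/\gamma)} .$$

*Proof.* For $j\ge1$, let $D_j$ put mass $\tau$ on $j$ and the rest on 0. Any given $n-1$ records all miss $j$ with probability at most $\gamma$. So $\gamma_1(D_j)\le\gamma$, and $V$ outputs $j$ with probability at least $2/3$.

By Markov's inequality, at most $k=\lfloor6\tau N\rfloor$ of the $N$ records are nonzero with probability at least $5/6$. Group privacy, relative to the all-zero database $\mathbf 0$, then gives
$$\frac12\le e^{k\epsilon}\,\mathsf P[V(\mathbf 0)=j]+\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}.$$
The first term on the right tends to zero as $j\to\infty$. Hence $e^{k\epsilon}\ge1+\epsilon/(2\delta)$. □
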